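# Worst-Case Redundancy and the Limits of Capacity Bounds for Smooth Densities Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mutual information gives redundancy lower bounds of the right order for smooth densities on [0, 1] that are bounded away from zero. We ask how large such bounds can be. For Lipschitz densities with a fixed positive lower bound, we find the exact leading constant of the worst-case redundancy, or stochastic complexity. It is the maximum of an explicit integral of the density and its slope. We then show that no prior has mutual information above $3/4+o(1)$ of this complexity, whereas the two agree to first order in regular parametric models. Under the same positivity assumption, a constant-factor gap persists at every smoothness $s\ge1$. For the full Lipschitz class with constant $C<2$, the minimax expected redundancy lies asymptotically between $0.36(C^2n)^{1/3}$ and $0.54(C^2n)^{1/3}$ nats. Its exact constant is left open.**

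## I. Introduction

In a regular $k$-parameter model, the cost of universal coding is $\frac k2\log n$ to first order, whether it is measured on average or on the worst data string. The mutual information of a smooth prior therefore captures the whole leading term of the stochastic complexity. Yu [22] carried the mutual information argument over to the class $LIP(s,C)$ of $s$-smooth densities and obtained a lower bound of order $n^{1/(2s+1)}$. For densities bounded away from zero, this order is now known to be correct under both criteria. The order alone does not say how far the bound can be raised, or whether a better prior would again capture the stochastic complexity.

To compare the two quantities, we first compute the stochastic complexity. Define

$$\varphi(a)=2^{-1/3}\inf_{|z|<1}\frac{1-2az+z^2}{(1-z^2)^{2/3}},\qquad |a|\le1. \tag{1}$$

We prove that the worst-case redundancy of the $C$-Lipschitz densities with $f\ge b$, where $0<b<1$, is asymptotic to

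$$(C^2n)^{1/3}\max_f\int_0^1\varphi\big(f'(x)/C\big)\,f(x)^{-1/3}\,dx .$$

The formula also holds on closed convex subclasses with nonempty interior. The integral thus measures local complexity, as the Fisher information determinant does in Rissanen's parametric formula [14].

Our second result limits every mutual information bound. For a closed convex subclass of $LIP(s,C)$ bounded away from zero, the capacity at sample size $n$ is, to first order, at most the *average* of the worst-case redundancies at sizes $1,\dots,n$. Averaging costs an additive constant when the growth is logarithmic, but a constant factor when it is polynomial. For $LIP(1,C)$ with $C<2$, we also give a prior that at least triples the constant of [22], and show that a further factor of $1.5$ is impossible.

## II. A Review

Logarithms are natural, and $\|\cdot\|$ is the supremum norm. For a class $\mathcal E$ of densities, the minimax expected and worst-case redundancies are

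$$R_n(\mathcal E)=\inf_{q_n}\sup_{f\in\mathcal E}E_f\log\frac{f^n}{q_n},\qquad R_n^*(\mathcal E)=\inf_{q_n}\sup_{f\in\mathcal E}\sup_{x^n}\log\frac{f^n(x^n)}{q_n(x^n)} .$$

Shtarkov [17] showed that $R_n^*=\log\int\sup_ff^n$. By the redundancy–capacity theorem [7], $R_n$ is the supremum over priors of the mutual information $I_n$ between $f$ and $X^n$. For the classes below, $I_n$ is continuous in the prior, so finitely supported priors suffice.

Let $s\ge1$, and let $k$ be the integer with $k<s\le k+1$. A density on $[0,1]$ is in $LIP(s,C)$ if its derivatives of orders $1,\dots,k$ are bounded by $C$ and its $k$th derivative is $(s-k)$-Hölder with constant $C$. For $0<b<1$ put

$$\mathcal F(s,C,b)=\{f\in LIP(s,C):f\ge b\},\qquad\beta=1/(2s+1).$$

Every member is $C$-Lipschitz and satisfies $\|f-1\|\le C/2$. In particular, $LIP(1,C)=\mathcal F(1,C,1-C/2)$ when $C<2$.

The class $\mathcal F(s,C,b)$ has $\eta$-entropy $O(\eta^{-1/s})$ in the supremum norm [10], and there are positive constants $A_1,A_2$ such that, for large $n$,

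$$A_1n^\beta\le R_n\le R_n^*\le A_2n^\beta. \tag{2}$$

The lower bound is from [22], following [15] and [23] for $s=1$. The upper bound follows from the chaining bounds of Opper and Haussler [13] and Cesa-Bianchi and Lugosi [3]. The entropy characterizations of [8] and [21] also determine $R_n$ up to constant factors.

For $s=1$, the constant in [22] is $A(\log2-\log(1+e^{-B/(4A^3)}))$. Here $A>0$ is free, and $B$ is the squared $L^2$ norm of a $C$-Lipschitz function that has mean zero and vanishes at 0 and 1. Wirtinger's inequality gives $B\le C^2/(4\pi^2)$, so that constant is at most

$$\min\{A\log 2,\ B/(8A^2)\}<0.12\,C^{2/3}. \tag{3}$$

Exact leading constants are known for parametric models [4], [14], for exponential envelope classes [2], and for prediction over Gaussian ellipsoids [20]. We know of none for Lipschitz densities. The closest work concerns Gaussian noise. Mourtada [11] expressed the Shtarkov integral of a convex set of means through its intrinsic volumes. These volumes were computed by Kabluchko and Zaporozhets [9] for Lipschitz balls and by Gao and Vitale [6] for monotone functions. Their formulas correspond, respectively, to the value $\varphi(0)$ and to the behavior of $\varphi$ near $\pm1$. For densities we need all of $\varphi$: a density gains complexity by moving to low levels, where the noise is smaller, but it uses up slope in getting there.

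## III. Worst-Case Redundancy of Lipschitz Classes: A Renewal-Theoretic Proof

We solve a white noise problem with prescribed average slope, and then apply it on short subintervals of $[0,1]$. The approximation is in the spirit of [12]. We prove the version needed here, because a Shtarkov integral is an exponential moment.

For a family of distributions, let $\Gamma$ denote either the logarithm of its Shtarkov integral or its capacity. Both choices have the following standard properties.

- (a) $\Gamma$ does not increase when we pass to a subfamily or discard observations.
- (b) $\Gamma$ is additive over Cartesian products of independently observed families.
- (c) For a union of $N$ families, $\Gamma$ is at most $\log N$ plus the largest of their values.

For a set $\mathcal A$ of Lipschitz functions on $[0,\tau]$, the notation $\Gamma(\mathcal A)$ refers to the model $dY=\theta\,dt+dW$, $\theta\in\mathcal A$. Its Shtarkov integral is

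$$S(\mathcal A)=E\sup_{\theta\in\mathcal A}L(\theta),\qquad L(\theta)=\exp\Big(\int\theta\,dW-\frac12\int\theta^2dt\Big),$$

with the stochastic integral defined by parts. Let $\mathcal L_\tau$ be the set of 1-Lipschitz functions with $\theta(0)=0$, and put

$$Z_\tau(\lambda)=E\sup_{\theta\in\mathcal L_\tau}e^{\lambda\theta(\tau)}L(\theta).$$

The equations

$$\lambda=2^{-1/3}\frac{2z}{(1-z^2)^{2/3}},\qquad\rho=2^{-1/3}\frac{1+z^2}{(1-z^2)^{2/3}},\qquad |z|<1, \tag{4}$$

define a smooth function $\rho(\lambda)>|\lambda|$ on the real line, and $\varphi(a)=\inf_\lambda[\rho(\lambda)-a\lambda]$. Thus $\varphi$ is concave and upper semicontinuous, hence continuous on $[-1,1]$. Also $\varphi(0)=2^{-1/3}$, and

$$2^{-1/3}(1-a^2)\le\varphi(a)\le\min\Big\{2^{-1/3}(1-a^2)^{1/3},\ \tfrac32(1-|a|)^{2/3}\Big\}. \tag{5}$$

The lower bound holds because $1-2az+z^2\ge1-a^2$. For the upper bounds, assume $0\le a<1$ and take first $z=a$ and then $z=1-y$ with $y=\sqrt{1-a}$. The second choice gives $2^{-1/3}y^{4/3}(3-2y)(2-y)^{-2/3}\le\frac32y^{4/3}$.

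*Lemma 1:* For every real $\lambda$, $\tau^{-1}\log Z_\tau(\lambda)\to\rho(\lambda)$ as $\tau\to\infty$.

*Proof:* Expressions at $\lambda=0$ are understood by continuity. Let $h=\tau/m$, and replace $\theta$ on $((i-1)h,ih]$ by

$$\theta_i=\theta(ih)=h(u_1+\dots+u_i),\qquad u\in[-1,1]^m.$$

This changes $\log L(\theta)$ by at most $\tau\omega_W(h)+\tau^2h$, where $\omega_W$ is the modulus of continuity of $W$. Both likelihood ratios are at most $e^{2\tau\|W\|}$. By dominated convergence, $Z_\tau(\lambda)$ is the limit as $m\to\infty$ of

$$\int_{\mathbb R^m}\max_{u\in[-1,1]^m}e^{\lambda\theta_m}\prod_{i=1}^mp_h(y_i-h\theta_i)\,dy, \tag{6}$$

where $p_t$ is the $N(0,t)$ density.

The logarithm of the maximand is strictly concave in $u$. Its derivative in $u_i$ is $h\xi_i$, where

$$\xi_i=\lambda+\sum_{j\ge i}(y_j-h\theta_j),\qquad\xi_{m+1}=\lambda.$$

Hence $u$ is the maximizer exactly when $u_i=\operatorname{sign}\xi_i$ for every $i$ with $\xi_i\ne0$. Pairs $(u,\xi)$ with this property correspond bijectively to points $y$, through $y_i=h\theta_i+\xi_i-\xi_{i+1}$.

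Split (6) according to the set $D=\{i_1<\dots<i_k\}$ of indices $i\le m$ with $\xi_i=0$, and according to the signs of the other $\xi_i$. On each piece use the coordinates $(u_i)_{i\in D}$ and $(\xi_i)_{i\notin D}$. We have

$$\sum_{j\ge i}y_j=\xi_i-\lambda+h^2\sum_l\min(m+1-i,\,m+1-l)\,u_l .$$

The Jacobian is therefore the principal minor on $D$ of the matrix in the last term. It equals

$$\prod_{r=1}^kh^2d_r,\qquad d_r=i_{r+1}-i_r,\quad i_{k+1}=m+1.$$

The integrand becomes $\prod_ie^{\lambda hu_i}p_h(\xi_i-\xi_{i+1})$. After summing over signs, the integral factors over the stretches between the points of $D$.

Between two consecutive points of $D$ at distance $d$, the variables $\xi_i$ form a Gaussian bridge with total weight $p_{dh}(0)$. The number of positive values among its $d-1$ interior points is uniform on $\{0,\dots,d-1\}$. This is Sparre Andersen's theorem [18]: the $d$ cyclic shifts of the increments have the same law, and almost surely produce each count once. Including the Jacobian factor and the integral over the $u_i$ at its left end, the stretch contributes

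$$h^2d\cdot\frac{2\sinh\lambda h}{\lambda h}\cdot p_{dh}(0)\cdot\frac{\sinh\lambda hd}{d\sinh\lambda h}=h\,w(dh),\qquad w(t)=\frac{2\sinh\lambda t}{\lambda\sqrt{2\pi t}} .$$

On the two end stretches we use only $|u_i|\le1$. Put

$$\alpha_\pm(t)=e^{\pm|\lambda|t},\qquad\zeta_\pm(t)=2t\,p_t(\lambda)e^{\pm|\lambda|t}.$$

The initial stretch contributes between $\alpha_-((i_1-1)h)$ and $\alpha_+((i_1-1)h)$. The final one contributes between $h\zeta_-(d_kh)$ and $h\zeta_+(d_kh)$. The term with $D$ empty lies between $\alpha_-(\tau)$ and $\alpha_+(\tau)$.

For each $k$, summing these bounds over $D$ gives Riemann sums bounded by $K^{k+1}\tau^k/k!$, with $K$ independent of $m$. Letting $m\to\infty$, we obtain $Z^-_\tau\le Z_\tau(\lambda)\le Z^+_\tau$, where

$$Z^\pm_\tau=\alpha_\pm(\tau)+\sum_{j\ge0}(\alpha_\pm*\zeta_\pm*w^{*j})(\tau).$$

By (4),

$$\int_0^\infty e^{-\rho t}w(t)\,dt=\frac{(\rho-\lambda)^{-1/2}-(\rho+\lambda)^{-1/2}}{\sqrt2\,\lambda}=1 .$$

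So $e^{-\rho t}w(t)$ is a probability density, and it has finite mean because $\rho>|\lambda|$. The functions $e^{-\rho t}(\alpha_\pm*\zeta_\pm)(t)$ are continuous, positive for $t>0$, and decay exponentially. The key renewal theorem [5, Ch. XI] shows that both $e^{-\rho\tau}Z^\pm_\tau$ have finite positive limits. □

Let $\mathcal A(\tau,a,B)$ be the set of 1-Lipschitz functions on $[0,\tau]$ with $|\theta(0)|\le B$ and $|\theta(\tau)-a\tau|\le B$. Let $\gamma\ge0$ be continuous and concave on $[-1,1]$. Call $\gamma$ an *upper rate* for $\Gamma$ if, for every $B$,

$$\limsup_{\tau\to\infty}\ \sup_{|a|\le1}\big[\tau^{-1}\Gamma(\mathcal A(\tau,a,B))-\gamma(a)\big]\le0 .$$

Call it a *lower rate* if, for every $|a|<1$ and $\varepsilon>0$,

$$\liminf_{\tau\to\infty}\tau^{-1}\Gamma\big(\{\theta\in\mathcal L_\tau:|\theta(\tau)-a\tau|\le\varepsilon\tau\}\big)\ge\gamma(a). \tag{7}$$

*Lemma 2:* The function $\varphi$ is both an upper and a lower rate for $\log S$.

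*Proof:* Extend each member of $\mathcal A(\tau,a,B)$ to the left by a linear piece of length $B$ starting from zero. By (a),

$$\log S(\mathcal A(\tau,a,B))\le\log Z_{\tau+B}(\lambda)-\lambda a\tau+|\lambda|B .$$

By compactness, finitely many values of $\lambda$ approximate $\inf_\lambda[\rho(\lambda)-a\lambda]$ uniformly in $a$ to any given accuracy. Lemma 1 now gives the upper rate.

For $|a|<1$ this infimum is attained at a $\lambda$ with $\rho'(\lambda)=a$. Let $S_\varepsilon$ be the Shtarkov integral of the set in (7). For $\delta>0$,

$$Z_\tau(\lambda)\le e^{(\lambda a+|\lambda|\varepsilon)\tau}S_\varepsilon+e^{-\delta(a+\varepsilon)\tau}Z_\tau(\lambda+\delta)+e^{\delta(a-\varepsilon)\tau}Z_\tau(\lambda-\delta).$$

The last two terms grow at exponential rate $\rho(\lambda)-\delta\varepsilon+o(\delta)$, so they are negligible for small $\delta$. Thus $\liminf\tau^{-1}\log S_\varepsilon\ge\varphi(a)-|\lambda|\varepsilon$. Since $S_\varepsilon$ increases with $\varepsilon$, (7) follows. □

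*Lemma 3:* Fix $B$. Let $\tau\le B$, and let $\mathcal A$ be a nonempty set of 1-Lipschitz functions on $[0,\tau]$ with $|\theta(0)|\le B$. As $\mu\to\infty$, the value of $\Gamma$ for the Poisson processes with intensities $\mu+\sqrt\mu\,\theta$, $\theta\in\mathcal A$, tends to $\Gamma(\mathcal A)$, uniformly in $\tau$ and $\mathcal A$.

*Proof:* Let $N$ be a Poisson process of intensity $\mu$ on $[0,B]$, and let $W_\mu(t)=(N(t)-\mu t)/\sqrt\mu$. The likelihood ratios satisfy

$$\log L_\mu(\theta)=\int\log(1+\theta/\sqrt\mu)\,dN-\sqrt\mu\int\theta\,dt\le\int\theta\,dW_\mu\le3B\|W_\mu\| .$$

By Doob's inequality, $\sup_{\tau,\theta}L_\mu(\theta)$ is bounded in $L^2$ as $\mu\to\infty$, and likewise $\sup_{\tau,\theta}L(\theta)\in L^2$. Taylor expansion and integration by parts give, uniformly in $\tau$ and $\theta$,

$$\log L_\mu(\theta)=\int\theta\,dW_\mu-\frac12\int\theta^2dt+O\big(\mu^{-1/2}(1+\|W_\mu\|)\big).$$

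By the functional central limit theorem, we may couple the processes so that $\|W_\mu-W\|\to0$ in probability. Then $\sup_{\tau,\theta}|L_\mu(\theta)-L(\theta)|\to0$ in probability.

The Shtarkov integral is $E\sup L\ge1$. The mutual information of a prior $\pi$ is $E[\int L\log L\,d\pi-\bar L\log\bar L]$, where $\bar L=\int L\,d\pi$. The $L^2$ bounds give uniform integrability, so both quantities converge uniformly in $\tau$, $\mathcal A$ and $\pi$. □

We now join the local problems. Let $\mathcal G$ be the compact set of $C$-Lipschitz functions from $[0,1]$ to $[b,1+C]$. For $g\in\mathcal G$ define

$$J_\gamma(g)=\int_0^1\gamma(g'/C)\,g^{-1/3}dx .$$

For a nonempty $\mathcal E\subset\mathcal F(1,C,b)$, let $\mathcal E^\circ$ and $\bar{\mathcal E}$ be its interior and closure relative to $\mathcal F(1,C,b)$, in the supremum norm. Write $\Gamma_n(\mathcal E)$ for $R_n^*(\mathcal E)$ or $R_n(\mathcal E)$, according to the choice of $\Gamma$.

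*Lemma 4:* If $\gamma$ is an upper rate, then $\limsup(C^2n)^{-1/3}\Gamma_n(\mathcal E)\le\max_{\bar{\mathcal E}}J_\gamma$. If $\gamma$ is a lower rate, then $\liminf(C^2n)^{-1/3}\Gamma_n(\mathcal E)\ge J_\gamma(f)$ for every $f\in\mathcal E^\circ$.

*Proof:* Take a large $T$ and an integer $M$. Set $\ell=1/M$, $x_j=j\ell$ and $\nu=(TM)^3/C^2$. Below, $o(1)$ refers to $M\to\infty$ with $T$ fixed, and $\varepsilon_T\to0$ as $T\to\infty$. For $g\in\mathcal G$ put

$$v_j=g(x_{j-1}),\quad a_j=\frac{g(x_j)-g(x_{j-1})}{C\ell},\quad\tau_j=Tv_j^{-1/3},\quad J^M(g)=\ell\sum_{j=1}^M\gamma(a_j)v_j^{-1/3}.$$

Then $\sum_j\tau_j\gamma(a_j)=(C^2\nu)^{1/3}J^M(g)$.

Each $J^M$ is continuous, and $J^M(g)\to J_\gamma(g)$ because $g$ is differentiable almost everywhere. Jensen's inequality gives $J_\gamma\le J^M+K\ell$ on $\mathcal G$ for a constant $K$. Hence $J_\gamma=\inf_M(J^M+K/M)$ is upper semicontinuous. Also $J^M(g)=J_\gamma(\bar g)+O(\ell)$, where $\bar g$ is the linear interpolant of $g$ at the points $x_j$. By compactness,

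$$\limsup_{M\to\infty}\ \sup_{\mathcal E}J^M\le\max_{\bar{\mathcal E}}J_\gamma. \tag{8}$$

Let $\tilde\Gamma_\nu$ refer to observing a Poisson process of intensity $\nu f$. Its restrictions to the blocks $[x_{j-1},x_j]$ are independent. Map the $j$th block linearly onto $[0,\tau_j]$, and put $\theta=(f-v_j)\tau_j/(C\ell)$. Then $f$ is $C$-Lipschitz on the block exactly when $\theta$ is 1-Lipschitz. The intensity becomes $\mu_j+\sqrt{\mu_j}\,\theta$, with $\mu_j=\nu v_j\ell/\tau_j\to\infty$. Lemma 3 therefore applies uniformly to all blocks.

*Upper bound.* Group the members of $\mathcal E$ by their values at the $x_j$, rounded down to multiples of $C\ell/T$. There are $O(TM)(2T+3)^M$ groups. Choose a representative $g$ of each. After rescaling, its group is contained in $\prod_j\mathcal A(\tau_j,a_j,b^{-1/3})$. Properties (a)–(c) and Lemma 3 give

$$\tilde\Gamma_\nu(\mathcal E)\le(C^2\nu)^{1/3}\Big[\sup_{\mathcal E}J^M+\varepsilon_T+o(1)\Big].$$

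Choose the least $M$ with $\nu\ge n+n^{2/3}$. Then $\nu/n\to1$, and the Poisson count $N$ satisfies $P(N\ge n)\to1$. The Poisson Shtarkov integral is the average over $N$ of the fixed-sample integrals, which are nondecreasing in the sample size. The same holds for the mutual information of any prior. Thus $\Gamma_n\le(1+o(1))\tilde\Gamma_\nu+o(1)$. Apply (8) and let $T\to\infty$.

*Lower bound.* We first show that, for every $0<\eta<1$,

$$\liminf_{\tau\to\infty}\ \inf_{|a|\le1-\eta}\big[\tau^{-1}\Gamma(\mathcal A(\tau,a,0))-\gamma(a)\big]\ge0. \tag{9}$$

Let $\sigma=\tau/(1+2\varepsilon/\eta)$ and $|a-a_0|\le\varepsilon$. If $\theta\in\mathcal L_\sigma$ and $|\theta(\sigma)-a_0\sigma|\le\varepsilon\sigma$, then

$$|a\tau-\theta(\sigma)|\le(1-\eta)(\tau-\sigma)+2\varepsilon\sigma=\tau-\sigma .$$

So $\theta$ extends to a member of $\mathcal A(\tau,a,0)$. Apply (a) and (7) at the points $a_0$ of a finite $\varepsilon$-net of $[-1+\eta,1-\eta]$. Letting $\varepsilon\to0$ proves (9).

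Now let $f\in\mathcal E^\circ$. Replacing $f$ by $(1-\eta)f+\eta$ changes $J_\gamma(f)$ arbitrarily little, so we may assume $|f'|\le(1-\eta)C$ and $\min f>b$. Let $\mathcal H$ consist of all $C$-Lipschitz functions $g$ with $g(x_j)=f(x_j)+C\ell$ for every $j$. After rescaling, $\mathcal H$ is exactly $\prod_j\mathcal A(\tau_j,a_j,0)$. By (b), (9) and Lemma 3,

$$\tilde\Gamma_\nu(\mathcal H)\ge(C^2\nu)^{1/3}[J_\gamma(f)-\varepsilon_T-o(1)].$$

Each $g\in\mathcal H$ satisfies $f\le g\le f+2C\ell$. Hence $1\le\int g\le1+2C\ell$, and $g/\int g\in\mathcal E$ for large $M$. Given the count $N$, the points of the process are i.i.d. with this density.

Fix $\varepsilon>0$ and choose the largest $M$ with $\nu(1+2C\ell)\le(1-\varepsilon)n$. For $k>n$, Chernoff's bound gives $P_g(N=k)\le e^{-\varepsilon^2k/2}$. By (2), the Shtarkov integral of $\mathcal H$ is at most

$$\sum_k\sup_gP_g(N=k)\,e^{R_k^*(\mathcal E)}\le(n+1)e^{R_n^*(\mathcal E)}+o(1).$$

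Similarly, the mutual information of any prior on $\mathcal H$ is at most $H(N)+E\,R_N(\mathcal E)\le R_n(\mathcal E)+O(\log n)$. In both cases $\tilde\Gamma_\nu(\mathcal H)\le\Gamma_n(\mathcal E)+O(\log n)$. Let $n\to\infty$, then $T\to\infty$ and $\varepsilon\to0$. □

If $\mathcal E$ is convex, $f\in\mathcal E$ and $f_0\in\mathcal E^\circ$, then $(1-\eta)f+\eta f_0\in\mathcal E^\circ$. Its $J_\gamma$ value tends to $J_\gamma(f)$ as $\eta\to0$, by bounded convergence. Together with Lemmas 2 and 4, this proves our first theorem.

***Theorem 1:*** Let $C>0$ and $0<b<1$. For every nonempty $\mathcal E\subset\mathcal F(1,C,b)$,

$$\sup_{\mathcal E^\circ}J_\varphi\le\liminf_{n\to\infty}\frac{R_n^*(\mathcal E)}{(C^2n)^{1/3}}\le\limsup_{n\to\infty}\frac{R_n^*(\mathcal E)}{(C^2n)^{1/3}}\le\max_{\bar{\mathcal E}}J_\varphi ,$$

where an empty supremum is zero. If $\mathcal E$ is closed and convex with $\mathcal E^\circ\neq\emptyset$, in particular if $\mathcal E=\mathcal F(1,C,b)$, then

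$$\lim_{n\to\infty}\frac{R_n^*(\mathcal E)}{(C^2n)^{1/3}}=\max_{f\in\mathcal E}\int_0^1\varphi(f'/C)\,f^{-1/3}dx>0 .$$

The theorem covers the classes $b\le f\le c$, with $c>1$, used for histogram codes in [23]. For $C<2$ we can also solve the maximization.

*Lemma 5:* If $C<2$ and $f\in LIP(1,C)$, then $\int(1-f'^2/C^2)^{1/3}f^{-1/3}\le1$.

*Proof:* Put $V=\frac14\int f'^2$ and $Q=\int f^{-1/2}$. By Hölder's inequality the integral is at most $[(1-V)Q^2]^{1/3}$, so it suffices to prove $Q\le(1-V)^{-1/2}$.

The increasing rearrangement $f^*$ is 2-Lipschitz, so $2x-f^*(x)$ is nondecreasing with integral zero. For $\Phi(v)=v^{-1/2}$, convexity and Chebyshev's integral inequality give

$$\sqrt2-Q=\int[\Phi(2x)-\Phi(f^*)]\ge\int\Phi'(f^*)(2x-f^*)\ge0 .$$

This settles the case $V\ge1/2$.

For $V<1/2$, write $u=f-1$. Since $u(x)=\int_0^xyf'(y)dy-\int_x^1(1-y)f'(y)dy$, we have $\|u\|\le\sigma:=\sqrt{4V/3}$. Poincaré's inequality gives $\int u^2\le4V/\pi^2\le4V/9$. By the binomial series,

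$$Q\le1+\tfrac49V\,G(\sigma),\qquad G(\sigma)=\frac{(1-\sigma)^{-1/2}-1-\sigma/2}{\sigma^2},$$

and $G$ is increasing. If $V\le1/3$, then $G(\sigma)\le G(2/3)<9/8$, so $Q\le1+V/2$. If $1/3<V<1/2$, then $G(\sigma)\le G(\sqrt{2/3})<45/32$, so $Q\le1+5V/8$. In both cases $Q\le1+V/2+3V^2/8\le(1-V)^{-1/2}$. □

By (5) and Lemma 5, the uniform density maximizes $J_\varphi$ when $C<2$. When $C>2$, the function $b+C(x-x_0)_+$ is a density for some $x_0\ge1-\sqrt{2/C}$, and its $J_\varphi$ value is $x_0(2b)^{-1/3}$. These observations give the next result.

***Corollary 1:*** If $0<C<2$, then $R_n^*(LIP(1,C))\sim(C^2n/2)^{1/3}$. If $C>2$ and $0<b<1$, then

$$\big(1-\sqrt{2/C}\,\big)\,b^{-1/3}\le\lim_{n\to\infty}\frac{R_n^*(\mathcal F(1,C,b))}{(C^2n/2)^{1/3}}\le b^{-1/3}.$$

## IV. Expected Redundancy of Smooth Classes: A Ceiling on Mutual Information

Let $s\ge1$, and let $\mathcal E\subset\mathcal F(s,C,b)$ be nonempty, closed and convex. Let $\hat f$ be a measurable maximum likelihood estimator over $\mathcal E$ based on $X^n$. The worst-case criterion compares a code with $\hat f$, and the expected criterion compares it with $f$. We show that the likelihood advantage of $\hat f$ is essentially at least $n$ times its estimation error. The use of convexity is familiar from the study of nonparametric maximum likelihood (cf. [19]).

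*Lemma 6:* For $0<\varepsilon<1/5$ and all large $n$, uniformly in $f\in\mathcal E$,

$$E_f\log(\hat f^n/f^n)\ge(1-5\varepsilon)\,nE_fD(f\|\hat f)-2\varepsilon n^\beta .$$

*Proof:* The derivative of the log likelihood at $\hat f$ in the direction of $f$ is nonpositive. That is, $\sum_i(f/\hat f-1)(X_i)\le0$. With $u=(\hat f-f)/f$, it follows that

$$\log\frac{\hat f^n}{f^n}\ge\sum_i\Big[\log(1+u)-\frac u{1+u}\Big](X_i).$$

Also $D(f\|\hat f)=\int f[u-\log(1+u)]$. For sufficiently small $\delta$, on the event $\|\hat f-f\|\le\delta$ we therefore have

$$\log\frac{\hat f^n}{f^n}\ge\frac{1-\varepsilon}2\sum_iu(X_i)^2,\qquad D(f\|\hat f)\le\frac{1+\varepsilon}2\int fu^2. \tag{10}$$

Put $\eta=\varepsilon n^{-s\beta}$. The set $\{(g-f)/f:g\in\mathcal E,\ \|g-f\|\le\delta\}$ contains an $\eta$-net $\mathcal N$ with $\log(1+|\mathcal N|)\le K\varepsilon^{-1/s}n^\beta$, where $K$ depends only on $s$, $C$ and $b$. Define

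$$U=\max_{v\in\mathcal N}\Big[(1-\varepsilon)n\int fv^2-\sum_iv(X_i)^2\Big]_+ .$$

For $\lambda=2\varepsilon b^2/\delta^2$ and $v\in\mathcal N$, we have $e^{-\lambda v^2}\le1-\lambda(1-\varepsilon)v^2$. Hence $Ee^{\lambda U}\le1+|\mathcal N|$. We may thus fix $\delta$, independently of $n$ and $f$, so small that $EU\le\varepsilon n^\beta$.

If $|x-y|\le\eta$, then $x^2\ge(1-\varepsilon)y^2-\eta^2/\varepsilon$. Passing from $u$ to its nearest net point and back gives, on the event above,

$$\sum_iu(X_i)^2\ge(1-\varepsilon)^3n\int fu^2-U-2\varepsilon n^\beta. \tag{11}$$

Finally, if $g\in\mathcal E$ and $\|g-f\|>\delta$, the Lipschitz bound and Pinsker's inequality give $D(f\|g)\ge c(\delta)>0$. Hoeffding's inequality on a fixed finite net then shows that $P_f(\|\hat f-f\|>\delta)$ is exponentially small, uniformly in $f$. On that exceptional event, $\log(\hat f^n/f^n)\ge0$ and $D(f\|\hat f)$ is bounded. Combining (10) and (11) and taking expectations completes the proof. □

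Now draw $f$ from any prior on $\mathcal E$, and let $q_n$ be the mixture density. By Jensen's inequality,

$$R_n^*\ge E\log(\hat f^n/q_n)=I_n+E\log(\hat f^n/f^n).$$

The Bayes predictive density minimizes the expected divergence from $f$, and its risk is $I_{n+1}-I_n$. Lemma 6 therefore gives

$$I_n+(1-5\varepsilon)\,n(I_{n+1}-I_n)\le R_n^*+2\varepsilon n^\beta .$$

By (2), $n(I_{n+1}-I_n)=O(n^\beta)$. Since $\varepsilon$ is arbitrary,

$$(n+1)I_{n+1}-nI_n\le R_n^*+o(n^\beta),$$

uniformly over priors. The left side telescopes, which yields (12) below.

For $\mathcal E=\mathcal F(s,C,b)$, (2) also provides a $c>0$ such that $R_k^*\le R_n^*/2$ for $k\le cn$ and large $n$. As $R_k^*$ is nondecreasing, its average over $k\le n$ is at most $(1-c/2+o(1))R_n^*$. We have proved the second theorem.

***Theorem 2:*** Let $s\ge1$, $C>0$ and $0<b<1$. For every nonempty closed convex $\mathcal E\subset\mathcal F(s,C,b)$,

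$$R_n(\mathcal E)\le\frac1n\sum_{k=1}^nR_k^*(\mathcal E)+o\big(n^{1/(2s+1)}\big). \tag{12}$$

Consequently,

$$\limsup_{n\to\infty}\frac{R_n(\mathcal E)}{n^{1/(2s+1)}}\le\frac{2s+1}{2s+2}\,\limsup_{n\to\infty}\frac{R_n^*(\mathcal E)}{n^{1/(2s+1)}} .$$

For $\mathcal E=\mathcal F(s,C,b)$ we also have $\limsup R_n/R_n^*<1$.

For $s=1$, Lemma 4 supplies numerical bounds on both sides. The upper bound below is a water-filling calculation. The lower bound places the independent signs of the hypercube prior on the slopes, and analyzes them by decision feedback, as for channels with intersymbol interference (cf. [16]).

*Lemma 7:* For capacity, $\gamma_+$ is an upper rate and $\gamma_-$ is a lower rate, where

$$\gamma_+(a)=\Big(\frac{3(1-a^2)}{2\pi^2}\Big)^{1/3},\qquad\gamma_-(a)=\kappa(1-|a|)^{2/3},\qquad\kappa=\frac{(1-e^{-25/18})\log2}{3^{1/3}}>0.36 .$$

*Proof:* For $\theta\in\mathcal A(\tau,a,B)$, let $c_k$ be the coefficients of $\theta(t)-at$ in the orthonormal cosine basis of $[0,\tau]$. Then $c_0^2\le\tau(B+2\tau)^2$, and

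$$\sum_{k\ge1}(\pi k/\tau)^2c_k^2=\int(\theta'-a)^2\le P:=\tau(1-a^2)+4B .$$

Every prior has mutual information $I\le\frac12\sum_k\log(1+Ec_k^2)$. For $x\ge0$ and $y>0$,

$$\log(1+x)\le yx+(y-1-\log y)\mathbf 1\{y<1\}.$$

Apply this to the $k$th term, $k\ge1$, with $y=(\pi k/(\tau\omega))^2$. We get

$$I\le O(\log\tau)+\frac P{2\omega^2}+\frac{\tau\omega}{2\pi}\int_0^1(x^2-1-2\log x)\,dx .$$

The integral equals $4/3$. Choosing $\omega^3=3\pi P/(2\tau)$ gives $I\le\tau\omega/\pi+O(\log\tau)$, which proves the upper rate.

For the lower rate, put $d=1-|a|$ and $h=(3/d^2)^{1/3}$. Give $\theta\in\mathcal L_\tau$ slope $a+du_i$ on the $i$th of $m=\lfloor\tau/h\rfloor$ intervals of length $h$, and slope $a$ on the remainder. The $u_i$ are independent uniform signs.

Fix $i<m$ and condition on $u_1,\dots,u_{i-1}$. Subtract the known part of the drift from $dY$, and integrate against the tent of height one over intervals $i$ and $i+1$. The result is $dh^2(5u_i+u_{i+1})/6$ plus independent $N(0,2h/3)$ noise. After scaling, it is

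$$V_i=5u_i+u_{i+1}+N(0,8).$$

The binary entropy of $p$ is at most $2\sqrt{p(1-p)}\log2$, and $2\sqrt{p(1-p)}\le pe^{-x}+(1-p)e^x$ for every $x$. Take $p=P(u_i=1\mid V_i)$ and $x=5V_i/9$, and use $\cosh t\le e^{t^2/2}$. This gives

$$H(u_i\mid Y,u_1,\dots,u_{i-1})\le(\log2)\,Ee^{-5u_iV_i/9}\le e^{-25/18}\log2 .$$

By the chain rule, $I\ge(m-1)(1-e^{-25/18})\log2=\tau\gamma_-(a)-O(1)$. The event $|\theta(\tau)-a\tau|\le\varepsilon\tau$ has probability tending to one. Conditioning the prior on it loses at most $\log 2+o(m)$ in mutual information, so (7) holds. □

By (5), $\gamma_-\ge0.24\,\varphi$. By Lemma 5, $\max J_{\gamma_+}=\gamma_+(0)$ on $LIP(1,C)$ when $C<2$. Lemmas 4 and 7, combined with the two theorems, give the final comparison.

***Corollary 2:*** Let $C>0$ and $0<b<1$. For every closed convex $\mathcal E\subset\mathcal F(1,C,b)$ with $\mathcal E^\circ\ne\emptyset$,

$$0.24\le\liminf\frac{R_n(\mathcal E)}{R_n^*(\mathcal E)}\le\limsup\frac{R_n(\mathcal E)}{R_n^*(\mathcal E)}\le\frac34 .$$

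For the class $LIP(1,C)$ with $0<C<2$,

$$0.36<\liminf\frac{R_n}{(C^2n)^{1/3}}\le\limsup\frac{R_n}{(C^2n)^{1/3}}\le\Big(\frac3{2\pi^2}\Big)^{1/3}<0.54 ,$$

and hence $\limsup R_n/R_n^*\le(3/\pi^2)^{1/3}<0.68$.

*Remarks:*

1) For $LIP(1,C)$ with $C<2$, measure redundancy in units of $(C^2n)^{1/3}$. The bound of [22] is below $0.12$ by (3), the best prior gives between $0.36$ and $0.54$, and the stochastic complexity is $2^{-1/3}\approx0.79$.

2) Averaging $\frac k2\log j$ over $j\le n$ gives $\frac k2\log n-\frac k2+o(1)$. The deficit $k/2$ is exactly the difference between the worst-case expansion of Rissanen [14] and the expected one of Clarke and Barron [4]. Inequality (12) is thus a nonparametric counterpart of a relation that holds with equality in regular parametric models.

3) Theorem 1 identifies the data favored by the optimal worst-case code. Draw $X^n$ from the normalized maximum likelihood density of $\mathcal F=\mathcal F(1,C,b)$. Let $\mathcal E\subset\mathcal F$ be closed and contain no maximizer of $J_\varphi$ over $\mathcal F$. The maximum likelihood estimate falls in $\mathcal E$ with probability at most $\exp(R_n^*(\mathcal E)-R_n^*(\mathcal F))\le\exp(-cn^{1/3})$, for some $c>0$ and all large $n$.

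4) The positive lower bound cannot be removed from Theorem 1 when $C>2$. Letting $b\to0$ in Corollary 1 gives $R_n^*(LIP(1,C))/n^{1/3}\to\infty$, in line with Birgé's finding [1] that rates change when densities may vanish. We have not determined the exact constant for $R_n$, or the constants for $R_n^*$ when $s>1$ or for $LIP(1,2)$.
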